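\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\NN}{\mathrm{NN}}

\title{A Short Proof of the Reward-Learning Bound\\
under Partial Observability with Inexact Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Zolnouri and
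Cayci, which bounds the error of a Bradley--Terry reward estimator whose features are
computed by filtering with an inexact POMDP model. Their proof shows that, with high
probability, the filter is accurate along every trajectory in the dataset, and then
compares the perturbed estimation problem with the exact one. We show that the
\emph{expected} belief error is enough. The tool is the elementary inequality
$e^{\xi z-z^2/2}\le 1+\xi e^{-z^2/2}\sinh z$ for $|\xi|\le1$, which lets the usual
Gaussian mixture argument run directly on the perturbed features. This removes the
martingale concentration, the stopping time, the union bound over trajectories, and the
comparison of covariance matrices. We recover the full theorem, for both log-linear and
neural-softmax models, with smaller constants, a weaker mixing condition, and an arbitrary
regularization level.
\end{abstract}

\section{Introduction}\label{sec:intro}

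In preference-based reward learning, one fits a reward function to comparisons between
pairs of trajectories, commonly through the model of \citet{BT}. When the state is hidden,
the features of a trajectory can be averaged over the belief, that is, the conditional law
of the state given the observed history. A learner who knows the dynamics only
approximately computes the wrong beliefs. The labels are then generated from one set of
features and fitted with another.

\citet{ZC} analyze this problem for finite partially observable Markov decision processes
(POMDPs). Their main result, Theorem~6.9, bounds the error of the constrained maximum
likelihood estimator (MLE) by the sum of a statistical term, a model-mismatch term, and a
regularization term. The obstacle they identify is that the likelihood gradient formed from
the learner's features is not centered, so the standard self-normalized inequality does not
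apply to it. They apply that inequality to the exact features and transfer the conclusion.
The transfer needs the two empirical covariance matrices to be close, and to ensure this
they prove a tail bound for the belief error along each trajectory.

We avoid the transfer. The proof of the standard inequality averages an exponential moment
over a Gaussian vector $v$. For the learner's features, we bound this moment by $e^{H(v)}$,
where $H$ is deterministic, odd in $v$, and controlled by the expected feature error. The
Gaussian average of such a factor takes one line to estimate, and it produces the
model-mismatch term. No tail bound for the filter is needed. Table~\ref{tab:compare}
compares this argument with that of \citet{ZC}, which is the only earlier proof we know.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.44\textwidth}p{0.27\textwidth}@{}}
\toprule
Step & \citet{ZC} & This paper\\
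\midrule
Expected belief error & Three-term decomposition, two changes of measure, and the filter
stability results of \citet{MY} & One identity for conditional laws\\[3pt]
Tail of the belief error & Freedman's inequality with a stopping time & Not needed\\[3pt]
Dataset accuracy & Union bound over all trajectories & Not needed\\[3pt]
Likelihood gradient & Theorem~1 of \citet{APS} for exact features, then a perturbation
bound & One Gaussian integral for the learner's features\\[3pt]
Change of norm & Covariance perturbation and comparison of inverses & Not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A self-normalized bound for perturbed features.}
Lemma~\ref{lem:score} controls the uncentered gradient in the learner's own covariance
norm. The perturbation enters through its first moment only, and it may depend on the
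label.
\item \textbf{A short proof of the reward estimation guarantee.}
This lemma and a bound on the expected belief error give Theorem~\ref{thm:main}, which
implies Theorem~6.9 of \citet{ZC} term by term (Corollary~\ref{cor:ZC}). We use no lemma
from that paper and quote no filter stability or concentration theorem. The only tail
estimate is one application of Markov's inequality.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:setup} fixes the
model. Section~\ref{sec:belief} bounds the expected belief error.
Section~\ref{sec:reward} states the gradient bound and the reward guarantee, and
Section~\ref{sec:conclusion} concludes. The three full proofs are in
Appendices~\ref{app:belief}--\ref{app:main}.

\section{Related Work}\label{sec:related}

The argument touches three subjects: robustness of filters, self-normalized concentration,
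and estimation from preferences.

For filters, \citet{MY} show that the effect of a wrong prior shrinks in expectation by the
factor $(1-\kappa_P)(2-\kappa_\Phi)$ per step, where $\kappa_P$ and $\kappa_\Phi$ are
Dobrushin coefficients. \citet{GACM} give a short derivation of the underlying Bayes-update
bound in their Lemma~3.3 and study misspecified transitions. \citet{DKY} obtain
quantitative robustness results when the transition and observation kernels are both
perturbed. Our Lemma~\ref{lem:belief} is the computation of McDonald and Y\"uksel with both
kernels allowed to differ. The identity behind it also appears, for backward smoothing
kernels, in Appendix~F of \citet{ZC}. We claim no novelty for this step.

The Gaussian averaging in Lemma~\ref{lem:score} is the method of mixtures, developed for
self-normalized processes by \citet{PKL} and used in the form closest to ours by
\citet{APS}. Our scalar inequality combines the convexity bound of \citet{Hoeffding} with
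$\cosh z\le e^{z^2/2}$. Its nearest relative is the bound $\bE e^{X-X^2/2}\le1$ for
symmetric $X$ \citep{Pena}, which \citet{BercuTouati} extend under a one-sided condition.
What we add is to keep the odd remainder that symmetry would cancel, bound it by a first
moment, and carry it through the mixture.

For preferences, the passage from a gradient bound to a parameter bound through the
curvature of the logistic loss is standard; see \citet{ZJJ}. The partially observed model
and the form of the final bound are due to \citet{ZC}. We also follow them in estimating
the softmax derivative by a variance, and in splitting the gradient perturbation into a
change of feature and a change of residual.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{POMDP model and beliefs}

The state, action and observation spaces $\bS,\bA,\hat\bS$ are finite. A trajectory starts
from $s_0\sim\nu_0$ and evolves by $s_{t+1}\sim P^\star(\cdot\mid s_t,a_t)$ and
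$\hat s_{t+1}\sim\Phi^\star(\cdot\mid s_{t+1})$. Its actions are either fixed in advance or
chosen, possibly at random, from its observed history. The learner knows $\nu_0$ and holds
kernels $(P,\Phi)$, from which it computes
\begin{equation}\label{eq:filter}
b_0=\nu_0,\qquad
b_{t+1}(s')\ \propto\ \Phi(\hat s_{t+1}\mid s')\sum_{s\in\bS}P(s'\mid s,a_t)\,b_t(s).
\end{equation}
The same recursion with $(P^\star,\Phi^\star)$, run on the same history, gives the true
belief $b_t^\star$. As in \citet{ZC}, the learned model is fixed. If it was estimated from
independent data, we condition on those data. We write
$\|\cdot\|_\TV=\frac12\|\cdot\|_1$ and $\|x\|_A^2=x^\top Ax$.

\begin{assumption}[Softmax kernels]\label{as:softmax}
Every row of $P,P^\star,\Phi,\Phi^\star$ is the softmax of a real score vector.
Corresponding scores of $P$ and $P^\star$ differ by at most $\eta_P$ in absolute value, and
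those of $\Phi$ and $\Phi^\star$ by at most $\eta_\Phi$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mixing}
There are $\kappa_P,\kappa_\Phi\in[0,1]$ such that, for all $s,s',a$,
\[
\|P^\star(\cdot\mid s,a)-P^\star(\cdot\mid s',a)\|_\TV\le1-\kappa_P,\qquad
\|\Phi^\star(\cdot\mid s)-\Phi^\star(\cdot\mid s')\|_\TV\le1-\kappa_\Phi,
\]
and $\alpha_0:=(1-\kappa_P)(2-\kappa_\Phi)<1$.
\end{assumption}

\subsection{Log-linear and neural-softmax models}\label{sec:models}

Assumption~\ref{as:softmax} covers both model classes of \citet{ZC}.

\paragraph{Log-linear scores.}
The scores are $\theta^\top\phi_p(s,a,s')$ and $w^\top\phi_\Phi(s,\hat s)$, with features of
Euclidean norm at most $B$ and true parameter $(\theta^\star,w^\star)$. By Cauchy--Schwarz
we may take
\begin{equation}\label{eq:eta-lin}
\eta_P=B\|\theta-\theta^\star\|_2,\qquad \eta_\Phi=B\|w-w^\star\|_2 .
\end{equation}

\paragraph{Neural scores.}
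The scores are the outputs of two networks. The learned weights $(W_p,W_\Phi)$ and the true
weights $(W_p^\star,W_\Phi^\star)$ lie in a neighborhood $\mathcal D$ of a random
initialization, at which the weight gradients have Frobenius norm at most $B^\NN$. The
theorem of \citet{ZC} is stated in terms of levels
$\varepsilon_p^\NN,\varepsilon_\Phi^\NN$ for which the following \emph{linearization event}
has probability at least $1-\delta_\NN$: uniformly over $\mathcal D$ and over inputs, the
two networks are within $\varepsilon_p^\NN$ and $\varepsilon_\Phi^\NN$ of their first-order
expansions at initialization. On this event, the triangle inequality through the expansions
allows
\begin{equation}\label{eq:eta-nn}
\eta_P=B^\NN\|W_p-W_p^\star\|_F+2\varepsilon_p^\NN,\qquad
\eta_\Phi=B^\NN\|W_\Phi-W_\Phi^\star\|_F+2\varepsilon_\Phi^\NN .
\end{equation}

\section{Belief Stability in Expectation}\label{sec:belief}

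The following bound is all that we need to know about the filter.

\begin{lemma}[Expected belief error]\label{lem:belief}
Under Assumptions~\ref{as:softmax} and~\ref{as:mixing}, let
$c_0:=\eta_\Phi+\frac{2-\kappa_\Phi}{2}\eta_P$. For every $t\ge0$,
\begin{equation}\label{eq:belief}
\bE\|b_t-b_t^\star\|_\TV\ \le\ c_0\sum_{k=0}^{t-1}\alpha_0^k\ \le\
\frac{c_0}{1-\alpha_0}\ =:\ \bar\epsilon .
\end{equation}
\end{lemma}

\paragraph{Proof sketch.}
Each filter predicts a joint law for the next state and observation, and then conditions it
on the observation. On average, the conditional laws differ by at most the distance between
the joint laws plus the distance between their observation marginals.
Appendix~\ref{app:belief} has the full proof.

\section{Reward Learning From Expected Belief Error}\label{sec:reward}

\subsection{Preference data and the estimator}

The reward is $\phi_r(s,a)^\top\mu^\star$, where $\phi_r(s,a)\in\bR^d$,
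$\|\phi_r(s,a)\|_2\le B_r$ and $\|\mu^\star\|_2\le r_\mu$. Put
$\phi_b(b,a):=\sum_sb(s)\phi_r(s,a)$. The data are $N$ comparisons ($N_{\mathrm{HF}}$ in
\citealp{ZC}). Comparison $i$ consists of the observed histories of two trajectories of
length $T$ from the true POMDP, and a label $y_i\in\{0,1\}$. The learner forms the
\emph{perturbed} feature
\[
\tilde\phi_i:=\sum_{t=0}^{T-1}
\Big[\phi_b\big(b_{i,t}^{(1)},a_{i,t}^{(1)}\big)-\phi_b\big(b_{i,t}^{(2)},a_{i,t}^{(2)}\big)\Big].
\]
The \emph{clean} feature $\phi_i$ is the same sum with the true beliefs. Both take finitely
many values and have norm at most $2TB_r$. Set $\Delta_i:=\tilde\phi_i-\phi_i$ and
$\sigma(z):=1/(1+e^{-z})$.

\begin{assumption}[Bradley--Terry labels]\label{as:labels}
The $N$ comparisons are independent, and
$\bP(y_i=1\mid\phi_i)=\sigma(\phi_i^\top\mu^\star)$ for each $i$.
\end{assumption}

Nothing is assumed about the law of $y_i$ given $\tilde\phi_i$. The constrained MLE
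$\tilde\mu$ is any minimizer over $\|\mu\|_2\le r_\mu$ of
\[
\tilde L(\mu):=-\frac1N\sum_{i=1}^N\Big[y_i\log\sigma(\tilde\phi_i^\top\mu)
+(1-y_i)\log\big(1-\sigma(\tilde\phi_i^\top\mu)\big)\Big].
\]
Its error is measured with the covariance
$\tilde\Sigma:=\frac1N\sum_i\tilde\phi_i\tilde\phi_i^\top$, and the relevant curvature is
$\rho:=1/(2+e^{2TB_rr_\mu}+e^{-2TB_rr_\mu})$.

\subsection{A self-normalized bound for perturbed features}

\begin{lemma}[Perturbed gradient bound]\label{lem:score}
Under Assumption~\ref{as:labels}, let
$\beta:=\big(1+\frac12TB_rr_\mu\big)\frac1N\sum_i\bE\|\Delta_i\|_2$. Fix $\zeta>0$ and
$\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:score}
\|\nabla\tilde L(\mu^\star)\|^2_{(\tilde\Sigma+\zeta I)^{-1}}
\le\frac1N\Big[d\log\Big(1+\frac{4T^2B_r^2}{\zeta d}\Big)+2\log\frac1\delta\Big]
+\frac{\beta^2}{\zeta}.
\end{equation}
\end{lemma}

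\paragraph{Proof sketch.}
We bound each factor of the exponential moment by $1+\xi\psi(z)$, where $\xi$ is a residual
and $\psi$ is odd and $1$-Lipschitz. For clean features, $\xi\psi(z)$ has mean zero. For
perturbed features, its mean is therefore controlled by $\bE\|\Delta_i\|_2$. Averaging over
a Gaussian direction gives the result. Appendix~\ref{app:score} has the full proof.

\subsection{The reward estimation bound}

\begin{theorem}[Reward estimation from expected belief error]\label{thm:main}
Let Assumptions~\ref{as:softmax}, \ref{as:mixing} and~\ref{as:labels} hold, and let
$\bar\epsilon$ be as in Eq.~\ref{eq:belief}. Fix any $\zeta>0$ and $\delta\in(0,1)$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\|\tilde\mu-\mu^\star\|_{\tilde\Sigma+\zeta I}
\le{}&\frac{1}{\rho\sqrt N}\sqrt{d\log\Big(1+\frac{4T^2B_r^2}{\zeta d}\Big)+2\log\frac1\delta}\\
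&+\frac{4TB_r\,\bar\epsilon}{\rho\sqrt\zeta}\Big(1+\tfrac12TB_rr_\mu\Big)+2r_\mu\sqrt\zeta .
\end{split}
\end{equation}
\end{theorem}

\paragraph{Proof sketch.}
First-order optimality reduces the claim to Lemma~\ref{lem:score}, and
Lemma~\ref{lem:belief} bounds $\beta$. Appendix~\ref{app:main} has the full proof.

\medskip
We now deduce the original theorem with its own constants.

\begin{corollary}[Theorem~6.9 of \citealp{ZC}]\label{cor:ZC}
Consider the log-linear model under Assumption~\ref{as:labels}, with $\eta_P,\eta_\Phi$ as
in Eq.~\ref{eq:eta-lin}. Let $\kappa_P,\kappa_\Phi$ be the uniform Dobrushin coefficients,
that is, the largest constants for which the two row bounds of Assumption~\ref{as:mixing}
hold throughout a feasible parameter set containing the true parameter. Suppose that
$\alpha:=(1-\kappa_P)(4-3\kappa_\Phi)<1$. Fix $\delta_b,\delta_c\in(0,1)$ and $c_\zeta>1$,
and set
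\begin{gather*}
c_b:=\eta_\Phi+\frac{3-2\kappa_\Phi}{2}\eta_P,\qquad \ell:=\log\frac{2N}{\delta_b},\\
\epsilon_b:=\frac{2c_b}{1-\alpha}+\frac{2}{1-\alpha}\sqrt{\frac{2c_b\ell}{T}}
+\frac{\ell}{T(1-\alpha)}\Big(\frac43+\frac{2\alpha}{1-\alpha}\Big),\qquad
\zeta:=16c_\zeta T^2B_r^2\,\epsilon_b(1+\epsilon_b).
\end{gather*}
With probability at least $1-\delta_b-\delta_c$,
\begin{equation}\label{eq:ZC}
\begin{split}
\|\tilde\mu-\mu^\star\|_{\tilde\Sigma+\zeta I}
\le{}&\frac{2\sqrt{c_\zeta}}{\rho\sqrt{N(c_\zeta-1)}}
\sqrt{d\log\Big(1+\frac{4T^2B_r^2}{\zeta d}\Big)+2\log\frac1{\delta_c}}\\
&+\frac{8TB_r\,\epsilon_b}{\rho\sqrt\zeta}\Big(1+\tfrac12TB_rr_\mu\Big)+2r_\mu\sqrt\zeta .
\end{split}
\end{equation}
For the neural-softmax model, with $\eta_P,\eta_\Phi$ as in Eq.~\ref{eq:eta-nn} and the
Dobrushin coefficients taken over $\mathcal D$, this bound holds with probability at least
$1-\delta_b-\delta_c-\delta_\NN$.
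\end{corollary}

In the neural case, $c_b$, $\alpha$ and $\epsilon_b$ are exactly the quantities
$c_b^\NN$, $\alpha_\NN$ and $\epsilon_b^\NN$ of \citet{ZC}. Their statement also has a
clause for $\epsilon_b=0$, which does not occur because $\ell>0$.

\begin{proof}
Since $\kappa_\Phi\le1$, we have $\alpha_0\le\alpha<1$ and $c_0\le c_b$. Hence
Assumption~\ref{as:mixing} holds and $\bar\epsilon\le c_b/(1-\alpha)\le\epsilon_b/2$. Apply
Theorem~\ref{thm:main} with the given $\zeta$ and $\delta=\delta_c$. The first term of
Eq.~\ref{eq:main} is at most half of the first term of Eq.~\ref{eq:ZC}, the second is at
most a quarter of the second, and the third terms agree. In the neural case, argue
conditionally on an initialization in the linearization event, whose complement has
probability at most $\delta_\NN$.
\end{proof}

\begin{remark}[Accurate models]
The level $\epsilon_b$ is at least $4\ell/(3T)$ even when the learned model is exact, so the
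right-hand side of Eq.~\ref{eq:ZC} does not tend to zero as $N\to\infty$. The level
$\bar\epsilon$ does not depend on $N$ and vanishes with the model error. For fixed
$T,B_r,r_\mu$, the choice $\zeta=\bar\epsilon+1/N$ in Theorem~\ref{thm:main} gives an error
of order $\sqrt{(d\log(1+N)+\log(1/\delta))/N}+\sqrt{\bar\epsilon}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The reward guarantee of \citet{ZC} follows from an identity for conditional laws, a scalar
inequality, and a Gaussian integral. The filter enters only through its expected error, so
any other fixed belief estimator with such a bound can replace it. Like the original proof,
ours requires independent comparisons and a dynamics model chosen independently of them. We
have not treated their analysis of the EM algorithm or their tail bound for a single
trajectory, since Theorem~\ref{thm:main} needs neither.

\appendix

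\section{Proof of Lemma~\ref{lem:belief}}\label{app:belief}

\begin{proof}
We start with two standard facts. First, if $p_u=\operatorname{softmax}(f+uh)$, then
\[
\Big\|\frac{dp_u}{du}\Big\|_1=\bE_{p_u}\big|h-\bE_{p_u}h\big|
\le\sqrt{\operatorname{Var}_{p_u}h}\le\|h\|_\infty .
\]
Integrating over $u\in[0,1]$ shows that corresponding rows of $P$ and $P^\star$ are within
$\eta_P$ in $\ell_1$, and those of $\Phi$ and $\Phi^\star$ are within $\eta_\Phi$.

Second, if any two rows of a stochastic matrix $K$ are within $1-\kappa$ in total
variation, then $\|(\nu-\nu')K\|_1\le(1-\kappa)\|\nu-\nu'\|_1$ for probability vectors
$\nu,\nu'$ (Dobrushin's inequality). Indeed,
$\nu-\nu'=\frac12\|\nu-\nu'\|_1(\nu_+-\nu_-)$ for some probability vectors $\nu_\pm$, and
$(\nu_+-\nu_-)K$ is an average of differences of rows of $K$.

Now condition on $\mathcal F_t$, the history $(\hat s_{1:t},a_{0:t})$. Define
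\[
\pi(s):=\sum_{x\in\bS}b_t(x)P(s\mid x,a_t),\qquad
J(s,o):=\pi(s)\Phi(o\mid s),\qquad
q(o):=\sum_{s\in\bS}J(s,o),
\]
and define $\pi^\star,J^\star,q^\star$ in the same way from $b_t^\star,P^\star,\Phi^\star$.
The next observation has law $q^\star$. When it equals $o$, the next beliefs are
$J(\cdot,o)/q(o)$ and $J^\star(\cdot,o)/q^\star(o)$, and both denominators are positive.
Take absolute values in the identity
\[
q^\star(o)\Big(\frac{J^\star(s,o)}{q^\star(o)}-\frac{J(s,o)}{q(o)}\Big)
=J^\star(s,o)-J(s,o)+\frac{J(s,o)}{q(o)}\big(q(o)-q^\star(o)\big)
\]
and sum over $s$ and $o$. This gives
\[
\bE\big[\|b_{t+1}-b_{t+1}^\star\|_1\,\big|\,\mathcal F_t\big]
\le\|J-J^\star\|_1+\|q-q^\star\|_1 .
\]
Changing first the kernel and then the distribution it acts on, the two facts give
\begin{align*}
\|J-J^\star\|_1&\le\eta_\Phi+\|\pi-\pi^\star\|_1,\\
\|q-q^\star\|_1&\le\eta_\Phi+(1-\kappa_\Phi)\|\pi-\pi^\star\|_1,\\
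\|\pi-\pi^\star\|_1&\le\eta_P+(1-\kappa_P)\|b_t-b_t^\star\|_1 .
\end{align*}
Therefore
$\bE\|b_{t+1}-b^\star_{t+1}\|_\TV\le\alpha_0\,\bE\|b_t-b_t^\star\|_\TV+c_0$, and the lemma
follows by induction from $b_0=b_0^\star$.
\end{proof}

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

\begin{proof}
Write $\xi_i:=y_i-\sigma(\phi_i^\top\mu^\star)$ and
$\tilde\xi_i:=y_i-\sigma(\tilde\phi_i^\top\mu^\star)$. Then $\bE[\xi_i\mid\phi_i]=0$ and
$|\tilde\xi_i|\le1$. Since $\sigma$ is $\frac14$-Lipschitz, also
$|\tilde\xi_i-\xi_i|\le\frac{r_\mu}4\|\Delta_i\|_2$. Put
\[
g:=-\nabla\tilde L(\mu^\star)=\frac1N\sum_i\tilde\xi_i\tilde\phi_i,\qquad
V:=\tilde\Sigma+\zeta I .
\]

\smallskip\noindent\textbf{The scalar inequality.} The function
\[
\psi(z):=e^{-z^2/2}\sinh z=\frac{\sqrt e}{2}\Big(e^{-(z-1)^2/2}-e^{-(z+1)^2/2}\Big)
\]
is odd. It is $1$-Lipschitz because $e^{-z^2/2}$ is $e^{-1/2}$-Lipschitz, and in particular
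$|\psi(z)|\le|z|$. For $|\xi|\le1$, convexity in $\xi$ gives
$e^{\xi z}\le\cosh z+\xi\sinh z$. Since $\cosh z\le e^{z^2/2}$,
\begin{equation}\label{eq:scalar}
e^{\xi z-z^2/2}\le1+\xi\psi(z)\qquad(|\xi|\le1,\ z\in\bR).
\end{equation}

\smallskip\noindent\textbf{The exponential moment.} For $v\in\bR^d$, let
\[
M(v):=\exp\Big(Nv^\top g-\frac N2\|v\|_{\tilde\Sigma}^2\Big)
=\prod_i\exp\Big(\tilde\xi_i\,v^\top\tilde\phi_i-\frac12(v^\top\tilde\phi_i)^2\Big).
\]
Independence, Eq.~\ref{eq:scalar} and $1+x\le e^x$ give
\begin{equation}\label{eq:moment}
\bE M(v)\le e^{H(v)},\qquad
H(v):=\sum_i\bE\big[\tilde\xi_i\,\psi(v^\top\tilde\phi_i)\big].
\end{equation}
The function $H$ is odd. Subtracting $\bE[\xi_i\psi(v^\top\phi_i)]=0$ from its $i$th term,
we find
\begin{align*}
|H(v)|&=\Big|\sum_i\bE\Big[\tilde\xi_i\big(\psi(v^\top\tilde\phi_i)-\psi(v^\top\phi_i)\big)
+(\tilde\xi_i-\xi_i)\psi(v^\top\phi_i)\Big]\Big|\\
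&\le\sum_i\bE\Big[|v^\top\Delta_i|+\frac{r_\mu}4\|\Delta_i\|_2\,|v^\top\phi_i|\Big].
\end{align*}
These expectations are finite sums. After normalizing the nonzero values of $\Delta_i$ and
$\phi_i$, the last line reads $\sum_k\lambda_k|v^\top u_k|$, with unit vectors $u_k$ and
weights $\lambda_k\ge0$ that do not depend on $v$. The total weight is
\[
\Lambda:=\sum_k\lambda_k
=\sum_i\bE\Big[\|\Delta_i\|_2\Big(1+\frac{r_\mu}4\|\phi_i\|_2\Big)\Big]\le N\beta .
\]

\smallskip\noindent\textbf{The Gaussian average.} Let $\bE_v$ denote integration over
$v\sim\mathcal N(0,(N\zeta)^{-1}I)$. Since $H$ is odd, $\bE_ve^{H(v)}=\bE_v\cosh H(v)$. The
function $\cosh$ is even, convex, and increasing on $[0,\infty)$, so Jensen's inequality
gives
\begin{equation}\label{eq:cosh}
\bE_ve^{H(v)}\le\sum_k\frac{\lambda_k}{\Lambda}\,\bE_v\cosh(\Lambda\,v^\top u_k)
=e^{\Lambda^2/(2N\zeta)}\le e^{N\beta^2/(2\zeta)} .
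\end{equation}
(If $\Lambda=0$, then $H=0$ and the final bound is immediate.) Completing the square gives
\[
\bE_vM(v)=\det(V/\zeta)^{-1/2}\exp\Big(\frac N2\|g\|_{V^{-1}}^2\Big).
\]
By Tonelli's theorem and Eqs.~\ref{eq:moment} and~\ref{eq:cosh}, this random variable has
mean at most $e^{N\beta^2/(2\zeta)}$. Markov's inequality shows that, with probability at
least $1-\delta$,
\[
N\|g\|^2_{V^{-1}}\le\log\det(V/\zeta)+2\log\frac1\delta+\frac{N\beta^2}{\zeta}.
\]
Finally, $\operatorname{tr}\tilde\Sigma\le4T^2B_r^2$, so the arithmetic--geometric mean
inequality for the eigenvalues gives
$\det(V/\zeta)\le\big(1+4T^2B_r^2/(\zeta d)\big)^d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Keep $g$ and $V$ as above, and let $h:=\tilde\mu-\mu^\star$. For $\|\mu\|_2\le r_\mu$ we
have $|\tilde\phi_i^\top\mu|\le2TB_rr_\mu$. As $\sigma'(z)=1/(2+e^z+e^{-z})$, it follows
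that $\nabla^2\tilde L\succeq\rho\tilde\Sigma$ on this ball. Optimality of $\tilde\mu$ over
the ball gives $\nabla\tilde L(\tilde\mu)^\top h\le0$. Hence
\[
\rho\|h\|_{\tilde\Sigma}^2
\le\big(\nabla\tilde L(\tilde\mu)-\nabla\tilde L(\mu^\star)\big)^\top h
\le g^\top h\le\|g\|_{V^{-1}}\|h\|_V .
\]
Also $\zeta\|h\|_2^2\le2r_\mu\sqrt\zeta\,\|h\|_V$, because $\|h\|_2\le2r_\mu$ and
$\sqrt\zeta\|h\|_2\le\|h\|_V$. Substituting both bounds into
$\|h\|_V^2=\|h\|_{\tilde\Sigma}^2+\zeta\|h\|_2^2$ yields
\begin{equation}\label{eq:basic}
\|h\|_V\le\frac1\rho\|g\|_{V^{-1}}+2r_\mu\sqrt\zeta .
\end{equation}
The vector $\Delta_i$ is a sum of $2T$ terms of the form
$\pm\big(\phi_b(b_t,a_t)-\phi_b(b_t^\star,a_t)\big)$, each of norm at most
$2B_r\|b_t-b_t^\star\|_\TV$. By Lemma~\ref{lem:belief},
$\bE\|\Delta_i\|_2\le4TB_r\bar\epsilon$, and so
$\beta\le4TB_r\bar\epsilon\,(1+\frac12TB_rr_\mu)$. Inserting Lemma~\ref{lem:score} into
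Eq.~\ref{eq:basic} and using $\sqrt{x+y}\le\sqrt x+\sqrt y$ proves Eq.~\ref{eq:main}.
\end{proof}

\end{document}
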